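# On the Support Constraints of Mixed-Integer Convex Programs over Random Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract—** A feasible convex program with $n$ continuous and $d$ integer variables has at most $(n+1)2^d-1$ support constraints, and exponential growth in $d$ does occur. The usual examples place the lattice in a special position, and we ask what remains when its position is random. First, we translate the lattice uniformly at random. For every $n$ and all large $d$, we construct a mixed-integer linear program that keeps $(n+1)2^{\gamma d}$ support constraints with probability at least $1-2^{-\gamma d}$, where $\gamma>0$ is a small universal constant. Next, we also draw the shape of the lattice from the Haar measure, with $d\ge2$. For every convex program, the probability of being feasible with more than $C(n+1)d/\beta^2$ support constraints is then at most $\beta$. Here $C$ is universal by the recently proved Kannan–Lovász–Simonovits inequality, and the order $d$ is optimal for bounded $n$. Finally, under standard uniqueness and interior-point assumptions, we bound the violation probability of random convex programs over such a lattice.

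## I. INTRODUCTION

A constraint of an optimization problem is a *support constraint* when dropping it, and it alone, lowers the optimal value. The theory of *random convex programs* rests on counting these constraints. With continuous variables their number is at most the dimension, and this is why a solution computed from sampled constraints is likely to satisfy a new one [2], [3]. Calafiore, Lyons and Fagiano [1] carried the theory over to $\mathbb R^n\times\mathbb Z^d$. From the Helly number of this space [4]–[7] they obtained the bound $(n+1)2^d-1$, and they exhibited integer programs with $d=2,3$ that attain it. Their exact formula for the violation probability supposes that the bound is attained with probability one.

In this paper we ask whether an exponential number of support constraints is an accident of the way the constraints sit relative to the lattice. We fix an arbitrary program and move the lattice at random. The mildest such motion is a translation, which for a linear program is a random change of the right-hand side. The familiar examples suggest that this suffices to remove the exponential. The planar example of [1] falls below the bound for more than 88% of the translations. The cross-polytope example, which has $2^d$ support constraints in its special position, has at most three on average.

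Our first result shows that these examples are misleading. In high dimension there is a linear program in which the same exponentially many constraints are support constraints for all but an exponentially small fraction of the translations. The construction uses a Hadamard matrix to build a convex function that detects the parity of a lattice point for most offsets of the lattice. Our second result shows that the exponential does disappear, for every convex program, once the shape of the lattice is Haar distributed as well. The typical number of support constraints is then $O((n+1)d)$.

The closest earlier work known to us is by Bárány and Matoušek. They studied the integer hull of a convex body over a randomly moved lattice [8], and showed that the fractional Helly number of $\mathbb Z^d$ is $d+1$ rather than $2^d$ [9]. Integer feasibility of random polytopes is treated in [10], and the sparsity of integer solutions for a typical right-hand side in [11]. None of these works counts support constraints, and we are not aware of a previous study of their number over a random lattice.

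Section II deals with translated lattices. Section III deals with Haar lattices and with the violation probability. The two examples mentioned above are computed in Section IV, and Section V lists open questions.

## II. SUPPORT CONSTRAINTS ON A TRANSLATED LATTICE

For a closed set $M\subset\mathbb R^d$, consider the problem

$$
\mathrm P_M[K]:\quad \min_{x=(y,z)\in\Omega} c^\top x\quad\text{s.t. } z\in M,\quad f_j(x)\le0,\ j\in K. \tag{1}
$$

Here $\Omega\subset\mathbb R^n\times\mathbb R^d$ is compact and convex, $K$ is finite, and the functions $f_j:\mathbb R^{n+d}\to\mathbb R$ are convex. The program is *linear* if $\Omega$ is a polytope and the $f_j$ are affine. Its optimal value is $J_M^*(K)$, which is $+\infty$ in the infeasible case. The choice $M=\mathbb R^d$ gives the *relaxation*, whose value we denote by $J_0$.

*Definition 1 (Support Constraints and Witnesses):* As in [1], $j\in K$ is a *support constraint* if $J^*_M(K\setminus j)<J^*_M(K)$. A *witness* for $j$ is a feasible point of $\mathrm P_M[K\setminus j]$ with cost below $J_M^*(K)$. The number of support constraints is denoted by $s(M)$.

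A witness for $j$ necessarily violates constraint $j$. We use Helly's theorem in the following form.

*Fact 1:* Let $B_0$ and $B_j$, $j\in K$, be convex subsets of $\mathbb R^\ell$ with empty intersection. There are at most $\ell+1$ indices $j\in K$ such that omitting $B_j$ makes the intersection nonempty.

Indeed, at most $\ell+1$ of the sets $B_0\cap B_j$ already have empty intersection, and every such index must be among them.

*Remark 1:* If $J^*_M(K)=J_0$, then Fact 1 with $B_0=\{x\in\Omega:c^\top x<J_0\}$ gives $s(M)\le n+d+1$. Some translate of $\mathbb Z^d$ always has this property. Hence no program has exponentially many support constraints on *every* translate.

### A. A Convex Function That Detects Parity

Let $k=2^{16}$ and let $H$ be a $k\times k$ Hadamard matrix, so that its entries are $\pm1$ and $H^\top H=kI$. Consider the triangular wave

$$
\theta(\lambda):=\tfrac12-\operatorname{dist}(\lambda,2\mathbb Z),\qquad \lambda\in\mathbb R,
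$$

which satisfies $\theta(\lambda\pm1)=-\theta(\lambda)$. For $z\in\mathbb R^k$ and $w\in\mathbb R$, write $\theta_l=\theta((Hz)_l)$ and define

$$
p(z):=\frac18\sum_{l=1}^k\theta_l,\qquad Q(z):=\frac k8\|z\|_2^2-\frac18\sum_{l=1}^k\Big(\frac14+\theta_l^2\Big),
$$

$$
\Psi(z,w):=Q(z)+|p(z)-w|.
$$

For an offset $u\in[-\frac12,\frac12]^k$, put

$$
\varphi(u):=Q(u)+|p(u)|,\qquad \xi(u):=\frac k8\big(1-2\|u\|_\infty\big)+2\big(1-|p(u)|\big)_+ .
$$

Both functions are bounded, and $0\le\xi\le k$.

The idea is that the two points of $\mathbb Z^k+u$ nearest to the origin have opposite values of $p$. These values are typically of order $\sqrt k$, while the values of $Q$ differ only by a quantity of order one. As a result, $w=1$ and $w=-1$ are both cheaper than $w=0$, so that $w$ behaves like a binary variable whose two values do not move with $u$.

*Lemma 1:* On $[-1,1]^{k+1}$, the function $\Psi$ is a maximum of finitely many affine functions. Moreover:

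1. $\Psi(z,w)+|w|\ge\varphi(u)$ for all $z\in\mathbb Z^k+u$ and $w\in\mathbb R$.
2. For each $\sigma\in\{-1,1\}$ there is $z\in(\mathbb Z^k+u)\cap[-1,1]^k$ with $\Psi(z,\sigma)+1\le\varphi(u)+\xi(u)$.
3. If $u$ is uniform on $[-\frac12,\frac12]^k$, then $\mathbb E\,\xi(u)\le\frac14$.

*Proof:* Let $\lambda=Hz$. Since $\|\lambda\|_2^2=k\|z\|_2^2$,

$$
8\,(Q(z)\pm p(z))=\sum_{l=1}^k\Big[\lambda_l^2-\big(\tfrac12\mp\theta(\lambda_l)\big)^2\Big].
$$

The number $\frac12\mp\theta(\lambda_l)$ is the distance from $\lambda_l$ to $S=2\mathbb Z$ or $S=2\mathbb Z+1$, respectively. Each summand therefore equals $\max_{a\in S}(2a\lambda_l-a^2)$, and finitely many $a$ suffice on a bounded set. The first assertion follows from $\Psi=\max\{Q+p-w,\ Q-p+w\}$.

Adding a coordinate vector to $z$ changes every $\lambda_l$ by $\pm1$, and hence reverses the sign of every $\theta_l$. For $z=u+\nu$ with $\nu\in\mathbb Z^k$, this gives

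$$
p(z)=(-1)^{\nu_1+\dots+\nu_k}\,p(u),\qquad Q(z)=Q(u)+\frac k8\big(\|z\|_2^2-\|u\|_2^2\big). \tag{2}
$$

Part 1 follows from (2), since $\|z\|_2\ge\|u\|_2$ and $|p-w|+|w|\ge|p|$.

For part 2, obtain $u'$ from $u$ by moving a coordinate of largest modulus one unit in the direction opposite to its sign. Then $u'\in[-1,1]^k$, $p(u')=-p(u)$, and

$$
\|u'\|_2^2-\|u\|_2^2=1-2\|u\|_\infty .
$$

Choose $z\in\{u,u'\}$ with $\sigma p(z)=|p(u)|$. For this point,

$$
|p(z)-\sigma|+1=|p(u)|+2(1-|p(u)|)_+,
$$

and the claim follows from (2).

For part 3, the numbers $2|u_i|$ are independent and uniform on $[0,1]$. The first term of $\xi$ thus has mean $k/(8(k+1))<1/8$.

Since $|p|$ is $\mathbb Z^k$-periodic, the mean of the second term can be computed with $u$ uniform on the torus $\mathbb R^k/2\mathbb Z^k$. A nonsingular integer matrix preserves the uniform measure on this torus. Hence the $\theta_l$ are independent and uniform on $[-\frac12,\frac12]$. Write $\theta_l=b_l/2+\theta_l'$, where the $b_l\in\{0,1\}$ are fair bits, the $\theta'_l$ are uniform on $[-\frac12,0]$, and all are independent.

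Given the $\theta_l'$, the variable $p(u)$ lies in an arithmetic progression of step $1/16$. Each of its values has probability at most $2^{-k}\binom{k}{k/2}\le k^{-1/2}=1/256$. The function $(1-|\cdot|)_+$ sums to $1$ over any doubly infinite progression of step $1$, and so to $16$ over one of step $1/16$. The second term of $\xi$ therefore has mean at most $2\cdot16/256=1/8$. ∎

### B. Exponentially Many Support Constraints

We now use $m$ copies of $\Psi$ to imitate the cube $\{-1,1\}^m$. The errors $\xi$ add up to a constant fraction of $m$, so neighboring vertices cannot be told apart. We therefore take the support constraints from an error-correcting code, chosen by Gilbert's greedy method [12]. The continuous variables enter through a disaggregation in the style of Balas [13].

*Theorem 1:* There are universal constants $\gamma>0$ and $d_0$ such that the following holds for all $n\ge0$ and $d\ge d_0$. There exist a linear program (1), feasible on every translate of $\mathbb Z^d$, and a set $K_0\subset K$ with

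$$
|K_0|\ge(n+1)\,2^{\gamma d},
$$

such that, for $u$ uniform on $[-\frac12,\frac12]^d$,

$$
\mathbb P\{\text{every } j\in K_0\text{ is a support constraint of }\mathrm P_{\mathbb Z^d+u}[K]\}\ge1-2^{-\gamma d}.
$$

*Proof:* Let $m=\lfloor(d-2)/(k+1)\rfloor$ and $q=\lfloor n/(m+2)\rfloor$. Take $d_0$ so large that $m\ge240$.

*Variables and domain.* Group $km$ of the discrete coordinates into blocks $z_1,\dots,z_m\in\mathbb R^k$, with offsets $u_1,\dots,u_m$. Divide $m+2$ further discrete coordinates by $m$, and call the results $w_1,\dots,w_m,r,t$. Each of these ranges over an arithmetic progression of step $1/m$, whose elements we call *admissible*. Group $q(m+2)$ of the continuous coordinates into vectors $y^1,\dots,y^q\in\mathbb R^{m+2}$. Any remaining coordinates play no role.

The objective is $t$. The domain $\Omega$ is given by

$$
z_i\in[-1,1]^k,\qquad w_i\in[-1,1],\qquad r\ge\sum_{i=1}^m\Psi(z_i,w_i),
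$$

with all other variables confined to $[-R,R]$. It is a polytope by Lemma 1. The points constructed below are bounded uniformly in $u$, and we choose $R$ large enough to include them.

*Constraints.* Let $D$ denote Hamming distance on $\{-1,1\}^m$. Let $\mathcal C$ be a maximal subset whose pairwise distances exceed $m/3$. The balls of radius $m/3$ around its elements cover the cube. By Hoeffding's inequality each ball has at most $2^me^{-m/18}$ points, so $|\mathcal C|\ge e^{m/18}$.

Let $\mathcal D$ be the set of sign vectors at distance more than $m/6$ from every element of $\mathcal C$. Put $b_\tau=m/3$ for $\tau\in\mathcal C$ and $b_\tau=0$ for $\tau\in\mathcal D$. Define

$$
g_\tau:=(\tau,1,b_\tau),\qquad \zeta:=(w,\ r-t,\ 1),\qquad y^0:=\zeta-y^1-\dots-y^q .
$$

The constraints, which are affine in the variables, are

$$
g_\tau^\top y^a\le0,\qquad(\tau,a)\in K:=(\mathcal C\cup\mathcal D)\times\{0,\dots,q\}. \tag{3}
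$$

Let $K_0=\mathcal C\times\{0,\dots,q\}$. Then

$$
|K_0|\ge (n+1)\,\frac{e^{m/18}}{m+2}. \tag{4}
$$

The program does not depend on $u$. To analyze it, set $F=\sum_i\varphi(u_i)$ and $\Xi=\sum_i\xi(u_i)$.

*Every feasible point has $t\ge F$.* Summing (3) over $a$ gives

$$
t\ge r+\tau^\top w+b_\tau,\qquad\tau\in\mathcal C\cup\mathcal D. \tag{5}
$$

Choose a sign vector $\tau$ with $\tau^\top w=\|w\|_1$. If $\tau\in\mathcal D$, then (5) gives $t\ge r+\|w\|_1$. Otherwise some $\sigma\in\mathcal C$ has $D(\sigma,\tau)\le m/6$. Since $|w_i|\le1$, we then have $\sigma^\top w+b_\sigma\ge\|w\|_1$, and again $t\ge r+\|w\|_1$. Part 1 of Lemma 1 gives $r+\|w\|_1\ge F$.

*Witnesses.* Fix $(\sigma,a)\in K_0$. Choose $z_i$ by part 2 of Lemma 1 for the sign $\sigma_i$. Choose an admissible $w_i\in[-1,1]$ with $|w_i-\sigma_i|\le1/m$. Let $r$ be the smallest admissible value that is at least $\sum_i\Psi(z_i,w_i)$. Since $\Psi$ is $1$-Lipschitz in $w$,

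$$
r\le F+\Xi-m+2 .
$$

Every sign vector $\tau$ satisfies $\tau^\top w\le m-2D(\tau,\sigma)+1$. For $\tau\in\mathcal C\cup\mathcal D$ we thus have

$$
r+\tau^\top w+b_\tau\le F+\Xi+3+b_\tau-2D(\tau,\sigma). \tag{6}
$$

If $\tau\ne\sigma$, then $b_\tau-2D(\tau,\sigma)\le-m/3$, both for $\tau\in\mathcal C$ and for $\tau\in\mathcal D$. Let $t$ be the smallest admissible value that is at least $F+\Xi+3-m/3$. By (6), $g_\tau^\top\zeta\le0$ for all $\tau\ne\sigma$.

Choose the continuous variables so that $y^a=\zeta$ and $y^{a'}=0$ for all $a'\ne a$. The resulting point lies in $\Omega$ and satisfies every constraint except possibly $(\sigma,a)$. By (6), increasing $t$ by $m$ in this construction satisfies that constraint too. The program is therefore feasible for every $u$.

Now suppose that $\Xi\le 3m/10$. The point constructed for $(\sigma,a)$ then has cost

$$
t\le F+4-m/30\le F-m/60. \tag{7}
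$$

Since the optimal value is at least $F$, this point is a witness. This holds for all of $K_0$ at once.

Finally, the $\xi(u_i)$ are independent, lie in $[0,k]$, and have mean at most $1/4$. Hoeffding's inequality gives

$$
\mathbb P\{\Xi>3m/10\}\le\exp\big(-m/(200k^2)\big).
$$

As $k$ is a constant and $m$ grows linearly with $d$, this estimate and (4) prove the theorem. ∎

The construction also yields a statement with no objective function.

*Corollary 1:* For some $\gamma>0$ and all large $d$, there is a system of linear inequalities in $\mathbb R^d$, at least $2^{\gamma d}$ of them marked, with the following property. For all translations $u$ outside a set of measure $2^{-\gamma d}$, the system has no solution in $\mathbb Z^d+u$, but acquires one when any single marked inequality is deleted.

*Proof:* Take $n=0$ above. Use the inequalities of $\Omega$, those in (3), and $t\le\mathbb EF-m/120$, and mark $K_0$. By Hoeffding's inequality, both $|F-\mathbb EF|<m/120$ and $\Xi\le3m/10$ hold outside an exponentially small set. The added inequality is then incompatible with $t\ge F$, while the witnesses satisfy it by (7). ∎

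## III. SUPPORT CONSTRAINTS ON A HAAR LATTICE

We now turn to upper bounds that hold for every program (1). For $T\in\mathbb R\cup\{+\infty\}$, define

$$
A(T):=\{z:\ \exists y\text{ with } x=(y,z)\in\Omega,\ c^\top x\le T,\ f_j(x)\le0\ \forall j\in K\}.
$$

Let $A_j(T)$ be the same set with constraint $j$ omitted. All these sets are compact and convex.

Put $v(T)=\operatorname{vol}A(T)$. This function is nondecreasing and eventually constant, and it is right-continuous by compactness. By the Brunn–Minkowski inequality, $v^{1/d}$ is concave on $[J_0,\infty)$. Hence $v$ is continuous on that interval.

### A. A Bound in Terms of Volume

We need the isoperimetric inequality conjectured by Kannan, Lovász and Simonovits [14]. Let $\mathbb B$ denote the Euclidean unit ball.

*Fact 2:* There is a universal constant $\kappa\ge1$ with the following property. Let $\mu$ be the uniform distribution on a convex body in $\mathbb R^d$, with covariance matrix at most $\rho^2I$. Then every Borel set $A$ satisfies

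$$
\min\{\mu(A),1-\mu(A)\}\le\kappa\rho\,\liminf_{\varepsilon\downarrow0}\frac{\mu((A+\varepsilon\mathbb B)\setminus A)}{\varepsilon}.
$$

The recent preprints [15], [16] prove this in the form of a Poincaré inequality, which is equivalent up to a universal factor [17]. If one uses only the earlier published bound [18], everything below holds with $\kappa=O(\sqrt{\log (d+1)})$.

*Lemma 2:* Let $A$ and $A_j\supset A$, $j\in K$, be compact convex sets in $\mathbb R^d$ with $\operatorname{vol}A>0$. If each point outside $A$ lies in at most $n+1$ of the $A_j$, then

$$
\sum_{j\in K}\min\{\operatorname{vol}(A_j\setminus A),\operatorname{vol}A\}\le11\kappa(n+1)d\,\operatorname{vol}A .
$$

*Proof:* After an affine change of variables, the uniform distribution on $A$ has mean zero and identity covariance. Then $\mathbb B\subset A$ by [14, Theorem 4.1].

Whenever $\operatorname{vol}A_j>2\operatorname{vol}A$, replace $A_j$ by $A_j\cap\lambda A$, with $\lambda>1$ chosen so that its volume is $2\operatorname{vol}A$. This preserves the hypothesis and the left-hand side. We may therefore assume that $\operatorname{vol}A_j\le2\operatorname{vol}A$ for all $j$.

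Let $X$ be uniform on $A_j$ and let $e$ be a unit vector. Chebyshev's inequality on $A$ gives $\mathbb P\{|e^\top X|\le2\}\ge\frac12\cdot\frac34$. The log-concave density of $e^\top X$ thus has supremum at least $3/32$. For a log-concave density on the line, the supremum times the standard deviation is at most one [19, Lemma 5.5]. Hence Fact 2 applies to $A_j$ with $\rho=11$.

Since $A+\varepsilon\mathbb B\subset(1+\varepsilon)A$, we obtain

$$
\operatorname{vol}(A_j\setminus A)\le11\kappa\liminf_{\varepsilon\downarrow0}\frac{\operatorname{vol}\big(A_j\cap((1+\varepsilon)A\setminus A)\big)}{\varepsilon}.
$$

By hypothesis, the numerators sum to at most $(n+1)((1+\varepsilon)^d-1)\operatorname{vol}A$. Summing over $j$ proves the lemma. ∎

Let $s_T(M)$ be the number of support constraints $j$ with $J^*_M(K\setminus j)\le T$. Note that $s_T(M)=s(M)$ whenever $J_M^*(K)\le T$.

*Theorem 2:* Let $M$ be a random locally finite subset of $\mathbb R^d$ with $\mathbb E|M\cap B|=\operatorname{vol}B$ for all Borel sets $B$. If $v(T)>0$, then

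$$
\mathbb E\,s_T(M)\le12\kappa(n+1)d\,\max\{1,v(T)\}.
$$

*Proof:* We omit the argument $T$ from $A$, $A_j$ and $v$. Each index $j$ counted by $s_T(M)$ has a witness $(y,z)$ with $z\in M\cap A_j$. A given $z\in M$ occurs in witnesses for at most $n+1$ indices. This follows from Fact 1 in the variable $y$, with

$$
B_0=\{y:(y,z)\in\Omega,\ c^\top(y,z)<J_M^*(K)\}.
$$

Separating the witnesses with $z\in A$ from the others, we get

$$
s_T(M)\le(n+1)|M\cap A|+\sum_{j\in K}\mathbf 1\{M\cap(A_j\setminus A)\neq\emptyset\}.
$$

The first term has mean $(n+1)v$. The $j$-th indicator has mean at most

$$
\min\{\operatorname{vol}(A_j\setminus A),1\}\le\max\{1,1/v\}\,\min\{\operatorname{vol}(A_j\setminus A),v\}.
$$

A point $z\notin A$ lies in at most $n+1$ of the $A_j$, by Fact 1 with the cost condition in $B_0$ replaced by $c^\top(y,z)\le T$. Lemma 2 now bounds the sum of these means by $11\kappa(n+1)d\max\{1,v\}$. ∎

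*Remark 2:* Theorem 2 applies to $M=\mathbb Z^d+u$. A program as in Theorem 1 must therefore have exponentially large $v(T)$ when $T$ is a median of its optimal value. The next subsection rests on the fact that a Haar lattice rarely misses a set of large volume.

### B. Main Bound

*Definition 2 (Haar Lattice):* Let $d\ge2$. Draw a lattice $L$ of covolume one from the invariant probability measure on $\mathrm{SL}_d(\mathbb R)/\mathrm{SL}_d(\mathbb Z)$, and then draw $u$ uniformly from $\mathbb R^d/L$. We call $M=L+u$ a *Haar lattice*.

The uniform translation gives $\mathbb E|M\cap A|=\operatorname{vol}A$. For a convex body $A$ of volume $v$, Siegel's mean value theorem [20] gives

$$
\mathbb E|M\cap A|^2=\mathbb E\sum_{\lambda\in L}\operatorname{vol}(A\cap(A+\lambda))=v+v^2 .
$$

The Cauchy–Schwarz inequality then yields the known estimate [21]

$$
\mathbb P\{M\cap A=\emptyset\}\le\frac1{1+v}. \tag{8}
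$$

*Theorem 3:* Let $d\ge2$ and let $M$ be a Haar lattice. For every program (1) and every $\beta\in(0,1)$,

$$
\mathbb P\Big\{\mathrm P_M[K]\text{ is feasible and } s(M)>\frac{48\kappa(n+1)d}{\beta^2}\Big\}\le\beta .
$$

*Proof:* Define $T_K:=\inf\{T:v(T)\ge2/\beta\}$, with $\inf\emptyset=+\infty$. If $T_K$ is finite, then $v(T_K)\ge2/\beta$, and (8) gives

$$
\mathbb P\{J^*_M(K)>T_K\}\le\beta/2. \tag{9}
$$

This inequality is trivial if $T_K=+\infty$.

If $v(+\infty)=0$, the program is almost surely infeasible and there is nothing to prove. If $v(J_0)\ge2/\beta$, then $T_K=J_0$, and the claim follows from (9) and Remark 1.

In the remaining case, continuity of $v$ gives $0<v(T_K)\le2/\beta$. By Theorem 2,

$$
\mathbb E\,s_{T_K}(M)\le24\kappa(n+1)d/\beta. \tag{10}
$$

By Markov's inequality, $s_{T_K}(M)$ exceeds the stated threshold with probability at most $\beta/2$. Outside the event in (9), it equals $s(M)$. ∎

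*Remark 3:* For bounded $n$, the order $d$ cannot be improved. Minimize the sum of the coordinates over $\Omega=[-R,R]^{n+d}$, subject to $x_i\ge0$ for all $i$. The feasible orthant is a full-dimensional cone, and so is the set of points of negative cost that violate only constraint $i$. Every such cone meets $\mathbb R^n\times M$. As $R\to\infty$, the program is therefore feasible with $n+d$ support constraints with probability tending to one.

### C. Violation Probability

Now let the constraints be random as well. As in [1], take $f_j(x)=f(x,\delta^{(j)})$, where $f$ is convex in $x$ and the $\delta^{(j)}$ are independent and identically distributed. Let the Haar lattice $M$ be independent of them, and suppose as usual that all quantities are measurable.

Write $K'=\{1,\dots,N\}$ and $K=\{1,\dots,N+1\}$. The *violation probability* $V^*$ is the probability, given $M$ and the first $N$ constraints, that the optimal solution of $\mathrm P_M[K']$ violates constraint $N+1$. We set $V^*=0$ if that problem is infeasible.

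*Assumption 1:* With probability one:

1. $\mathrm P_M[K']$ has at most one optimal solution.
2. The relaxation with constraint set $K$ has a unique optimal solution, and its feasible set has nonempty interior.

*Corollary 2:* Let $d\ge2$ and let Assumption 1 hold. For $\beta\in(0,1)$, with probability at least $1-\beta$ over the lattice and the sample,

$$
V^*\le\frac{48\kappa(n+1)d}{\beta^2(N+1)}.
$$

*Proof:* We truncate the leave-one-out argument of [2]. Let $E$ be the event $\{J^*_M(K')\le T_{K'}\}$. By (9), applied conditionally on the constraints, $\mathbb P(E)\ge1-\beta/2$. Also $T_{K'}\le T_K$, since dropping a constraint enlarges $A(T)$.

Suppose that $E$ occurs and that the solution of $\mathrm P_M[K']$ violates constraint $N+1$. By uniqueness, $N+1$ is a support constraint of $\mathrm P_M[K]$, and it is counted by $s_{T_K}(M)$. The $N+1$ constraints are exchangeable, so

$$
\mathbb E[V^*\mathbf 1_E]\le\frac{\mathbb E\,s_{T_K}(M)}{N+1}.
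$$

The second part of Assumption 1 gives $v(J_0)=0<v(+\infty)$ for the constraint set $K$. Hence (10) applies conditionally on the constraints, and Markov's inequality completes the proof. ∎

The bounds of [1], [22] grow with $(n+1)2^d$, and that of [23] grows with the logarithm of the number of values available to the discrete variables. Corollary 2 involves neither quantity. On the other hand, it concerns a Haar lattice rather than $\mathbb Z^d$, and its dependence on $1/\beta$ is polynomial rather than logarithmic.

## IV. TWO EXAMPLES

We return to the examples of the introduction, with $M=\mathbb Z^d+u$ and $u$ uniform on $[-\frac12,\frac12]^d$.

**The planar example of [1].** The constraints are

$$
z_1+z_2\le1.5,\qquad z_1-0.3z_2\le0.75,\qquad -0.3z_1+z_2\le0.75,
$$

and all three are support constraints for the objective $-z_1-z_2$ when $u=0$. A witness for the first constraint must lie in the triangle with vertices $(\frac{12}{13},\frac{15}{26})$, $(\frac{15}{26},\frac{12}{13})$ and $(\frac{15}{14},\frac{15}{14})$. Its area is $81/728$, so $\mathbb P\{s(M)=3\}\le81/728<0.12$.

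**The cross-polytope.** For $d\ge2$, minimize a continuous variable $y\in[-d,d]$ over $z\in M\cap[-1,1]^d$, subject to $\sigma^\top z\le y$ for all $\sigma\in\{-1,1\}^d$. When $u=(\frac12,\dots,\frac12)$, all $2^d$ constraints are support constraints.

For almost every $u$, the box contains one point of $M$ in each orthant, and the optimal value is $\|u\|_1$. Constraint $\sigma$ is a support constraint exactly when the point $z$ in its orthant satisfies $\|z\|_1-2\min_i|z_i|<\|u\|_1$. Substituting $a_i=2|z_i|$, we find

$$
\mathbb E\,s(M)=\operatorname{vol}\Big\{a\in[0,2]^d:\ \sum_i(a_i-1)_+<\min_ia_i\Big\}.
$$

The part of this set in which exactly $l<d$ coordinates exceed one has volume

$$
d\binom{d-1}{l}\int_0^1\frac{\alpha^l}{l!}(1-\alpha)^{d-1-l}\,d\alpha=\frac1{l!},
$$

where $\alpha$ is the smallest coordinate. The part in which all coordinates exceed one has volume

$$
d\int_0^{1/(d-1)}\frac{(1-(d-1)\alpha)^{d-1}}{(d-1)!}\,d\alpha=\frac{1}{(d-1)\,(d-1)!},
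$$

where now $1+\alpha$ is the smallest coordinate. Hence

$$
\mathbb E\,s(M)=\sum_{l=0}^{d-1}\frac1{l!}+\frac1{(d-1)\,(d-1)!}\le3,
$$

and this average tends to Euler's number $e$ as $d\to\infty$.

## V. CONCLUSIONS

An exponential number of support constraints does not require a special offset of the lattice: for a suitable linear program in high dimension, it survives all but an exponentially small fraction of the translations. It does require a lattice whose shape suits the program, since over a Haar lattice the typical number is $O((n+1)d)$.

Three questions remain open. First, our constant $\gamma$ is very small, so Theorem 1 is an asymptotic statement, and we do not know whether a random translation lowers the base of the exponential below two. Second, when both $n$ and $d$ grow, we have only located the worst typical order over a Haar lattice between $n+d$ and $(n+1)d$. Third, a random rigid motion of $\mathbb Z^d$ is intermediate between our two models, and neither argument decides it.
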